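# Low-Rank Projection of Matrix Products with Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming sketch of $XY^T$ is often used to find two rank-$k$ projections that preserve the product up to spectral error $(1+\epsilon)\sigma_{k+1}(XY^T)$. Co-occurring directions (COD) and its sparse variant (SCOD) do so with $O(mR/\epsilon)$ space, where $m$ is the larger dimension of the product and $R$ bounds $\|X\|_F\|Y\|_F/\sigma_{k+1}(XY^T)$. Although these sketches are space optimal for approximating the product itself, they are not optimal for this task. In this paper, we show that its one-pass space complexity is
$$\min\{m^2,\ mR+R^{3/2}\sqrt m/\epsilon\}$$
up to polylogarithmic factors and the word length, for every $R\le m$ and every $k$ up to a constant fraction of $R$. The key idea is that a sketch of size $O(R)$ already contains exactly optimal projections, which can be located by estimating a small block of a resolvent. The resulting algorithm matches the runtime bound of SCOD on sparse inputs. Furthermore, our lower bound applies to arbitrary randomized algorithms, even for $k=1$.

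## Introduction

The product $A=XY^T$ of $X\in\mathbb R^{m_x\times n}$ and $Y\in\mathbb R^{m_y\times n}$ describes the correlation between two views of a dataset. Applications such as partial least squares and co-clustering use only a few of its directions. When the column pairs $(X_i,Y_i)$ arrive in a stream, these directions are commonly read from a sketch produced by approximate matrix multiplication (AMM).

Let $m=\max(m_x,m_y)$, $\Gamma=\|X\|_F\|Y\|_F>0$, $N=\mathrm{nnz}(X)+\mathrm{nnz}(Y)$ and $\sigma_i=\sigma_i(A)$. Extending frequent directions (Liberty 2013), Mroueh, Marcheret, and Goel (2017) proposed COD, which approximates $A$ to spectral error $2\Gamma/\ell$ with $O(m\ell)$ space. Later, Wan and Zhang (2021) and Luo et al. (2021) developed SCOD to accelerate it for sparse inputs.

For $\bar U,\bar V$ with $k$ orthonormal columns, the *projection error* is
$$\mathrm{err}(\bar U,\bar V)=\|XY^T-(\bar U\bar U^TX)(\bar V\bar V^TY)^T\|.$$
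Under the promise $\Gamma\le R\sigma_{k+1}$, Theorem 3 of Wan and Zhang (2021) shows that the top singular vectors of SCOD satisfy
$$\mathrm{err}(\bar U,\bar V)\le(1+\epsilon)\sigma_{k+1}\tag{1}$$
when $\ell\ge64R/(5\epsilon)$. Thus $O(mR/\epsilon)$ space suffices.

However, to the best of our knowledge, the space that (1) actually requires has not been studied. The $\Omega(m\ell)$ lower bound of Luo et al. (2021) concerns approximating all of $A$, and does not apply to (1).

In this paper, we determine this space. Our contributions are as follows.

- We first prove that any approximation of $A$ with error at most $\sigma_{k+1}/16$ contains, in its column and row spaces, a pair with projection error exactly $\sigma_{k+1}$.
- Then, we develop resolvent co-occurring directions (RCOD), which achieves (1) in one pass with $\widetilde O(mR+R^{3/2}\sqrt m/\epsilon)$ words. Up to logarithms, this improves on $mR/\epsilon$ by a factor of $\min\{1/\epsilon,\sqrt{m/R}\}$.
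- Moreover, we prove that every one-pass algorithm needs $\Omega(\min\{m^2,mR+R^{3/2}\sqrt m/\epsilon\})$ bits.

For example, if $R$ is a large constant and $\epsilon=1/m$, the previous bound is no better than storing $A$, whereas the true complexity is $\widetilde\Theta(m^{3/2})$. Throughout, $\epsilon\in(0,1]$, and $\widetilde O$ hides polylogarithmic factors in $m$ and $1/\epsilon$ (and in $n$ for runtimes). As in previous work, upper bounds assume exact arithmetic with one real number per word.

## Preliminaries

In this section, we review the two sketches used by our algorithm.

### Sparse Co-occurring Directions

We run SCOD with its last buffer flushed at the end of the stream. It has the following guarantee (Wan and Zhang 2021, Theorem 2 and the runtime analysis).

**Theorem 1.** *For $\ell\le\min(m_x,m_y)$, SCOD uses $O(m\ell)$ space and $\widetilde O(N\ell+(n+m)\ell^2)$ expected time. It returns $B=B_XB_Y^T$, whose factors have $\ell$ columns, such that $\|A-B\|\le16\Gamma/(5\ell)$ with probability at least $0.99$.*

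Let $P$ project onto the column space of $B$. Since $(I-P)A=(I-P)(A-B)$ and $\|A\|_*\le\Gamma$, the same event gives
$$\|A-B\|_F^2\le\ell\|A-B\|^2+\|(I-P)A\|\,\|A\|_*\le16\Gamma^2/\ell.$$
We will use two runs, with sizes $r\le\ell$ and outputs $B,B'$. For $\eta=4\Gamma/r$, with probability at least $0.98$,
$$\|A-B\|\le\eta,\qquad\|A-B\|_F\le\eta\sqrt r,\qquad\|A-B'\|_F\le\eta r/\sqrt\ell.\tag{2}$$

### Flat Embeddings

The next lemma collects standard properties of CountSketch and randomized Hadamard transforms. Vectors shorter than $m$ are padded with zeros.

**Lemma 1.** *Let $r\le m$ and $\xi\in(0,1/2)$. There are $1\le\lambda=O(\log 2m)$, an integer $r\le t\le\min\{2m,\widetilde O(r/\xi^2)\}$ and a random $\Phi\in\mathbb R^{t\times m}$ such that, for any fixed matrix $\Theta$, each of the following holds with probability at least $0.999$.*

*(a) If $\|\Theta\|\le2$ and $\|\Theta\|_F^2\le2\lambda r$, then $\|\Theta^T\Phi^T\Phi\Theta-\Theta^T\Theta\|\le\xi$.*

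*(b) Every row of $\Phi\Theta$ has squared norm at most $\lambda\|\Theta\|_F^2/t$.*

*(c) For an independent copy $\Phi'$, every entry of $\Phi\Theta\Phi'^T$ has magnitude at most $\lambda\|\Theta\|_F/t$.*

*Moreover, $\Phi$ can be stored and applied in $O(m+rt)$ space, and computing $\Phi x$ takes $O(\mathrm{nnz}(x))+\widetilde O(rt)$ time.*

## Main Results

In this section, we first explain how to extract good projections from a coarse sketch. Then, we present RCOD and analyze its space and runtime. Finally, we give the matching lower bound. Omitted proofs appear in the last section.

### Resolvent Extraction

Write $B=WCZ^T$, where $W,Z$ have $r$ orthonormal columns, and let $E=A-B$. Define
$$\mathcal H(M)=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad Q=\begin{pmatrix}W&0\\0&Z\end{pmatrix},\qquad M_j=Q^T\mathcal H(E)^jQ.$$
The non-zero eigenvalues of $\mathcal H(M)$ are plus and minus the non-zero singular values of $M$. For $\beta>\|E\|$, let
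$$G_\beta=Q^T\big(I-\mathcal H(E)/\beta\big)^{-1}Q=I+\sum_{j\ge1}\beta^{-j}M_j,\qquad S_\beta=\beta G_\beta^{-1}-\mathcal H(C).$$

Given a symmetric estimate $\widehat S$ of $S_\beta$, we partition it into $r\times r$ blocks and set
$$\widehat S=\begin{pmatrix}P_1&-F\\-F^T&P_2\end{pmatrix},\qquad\bar F=P_1^{-1/2}FP_2^{-1/2}.\tag{3}$$
Let $U_0,V_0$ contain the top-$k$ left and right singular vectors of $\bar F$. Our projections are given by the orthonormal bases
$$\bar U=\mathrm{orth}(WP_1^{1/2}U_0),\qquad\bar V=\mathrm{orth}(ZP_2^{1/2}V_0).\tag{4}$$

**Lemma 2.** *Assume $\|E\|\le\eta$, $k<r$, $\beta\ge16\eta>0$, $0\le\tau\le\eta$ and $S_\beta\preceq\widehat S\preceq S_\beta+2\tau I$. Then $P_1,P_2\succ0$, and:*

*(i) if $\beta\ge\sigma_{k+1}$, then $\sigma_{k+1}(\bar F)\le1$;*

*(ii) if $\sigma_{k+1}(\bar F)\le1$, then $\mathrm{err}(\bar U,\bar V)\le\beta+2\tau$.*

Taking $\tau=0$ and $\beta=\sigma_{k+1}$ gives the exactly optimal pair announced in the introduction. In a stream, we only have estimates $\widehat M_1,\dots,\widehat M_J$, so we use
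$$\widehat G_\beta=I+\sum_{j=1}^J\beta^{-j}\widehat M_j,\qquad\widehat S=\beta\widehat G_\beta^{-1}+\epsilon\eta I-\mathcal H(C).\tag{5}$$
Since $\sigma_{k+1}$ is unknown, we find $\beta$ by bisection.

**Algorithm 1: Resolvent Extraction (RE)**

1. Set $\beta_-=16\eta$ and $\beta_+=16\eta+\Gamma$.
2. While $\beta_+-\beta_->\epsilon\eta$:
   - compute $\bar F$ at $\beta=(\beta_-+\beta_+)/2$ by (5) and (3);
   - set $\beta_+=\beta$ if $\sigma_{k+1}(\bar F)\le1$, and $\beta_-=\beta$ otherwise.
3. Return (4), computed at $\beta_+$.

### Resolvent Co-occurring Directions

The matrices $M_j$ are nonlinear in $A$, and they depend on subspaces that are known only when the stream ends. We therefore record random entries of an embedded copy of $A$, with an independent sample for each factor of $\mathcal H(E)^j$. To reduce the variance, we subtract a larger sketch $B'$ from the sampled entries. Balancing the size of $B'$ against the number of samples produces the term $R^{3/2}\sqrt m/\epsilon$.

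**Algorithm 2: Resolvent Co-occurring Directions (RCOD)**

1. **Input:** $k<r\le\ell\le\min(m_x,m_y)$ and $\epsilon$.
2. Set $\xi=\epsilon/40$ and $J=\lceil\log_{16}(1/\xi)\rceil$. Draw independent $\Phi_X,\Phi_Y$ from Lemma 1.
3. Draw lists $\Omega_1,\dots,\Omega_J$, each with $T$ independent uniform positions in $[t]^2$, where $T=t+\widetilde O(r^3/(\ell\epsilon^2))$ is specified in (9). Set a counter $c_{ab}=0$ for each listed position.
4. For $i=1,\dots,n$:
   - pass $(X_i,Y_i)$ to two runs of SCOD with sizes $r$ and $\ell$;
   - update $\|X\|_F^2$ and $\|Y\|_F^2$;
   - add $(\Phi_XX_i)_a(\Phi_YY_i)_b$ to each counter $c_{ab}$.
5. Let $B=WCZ^T$ and $B'$ be the two outputs. Set $\eta=4\Gamma/r$ and $\widetilde Q=\mathrm{diag}(\Phi_XW,\Phi_YZ)$.
6. For $j\le J$, keep the following matrix in low-rank-plus-sparse form:
$$\widehat E_j=\Phi_X(B'-B)\Phi_Y^T+\frac{t^2}{T}\sum_{(a,b)\in\Omega_j}\big(c_{ab}-(\Phi_XB'\Phi_Y^T)_{ab}\big)e_ae_b^T.$$
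7. Let $\widehat M_j$ be the symmetric part of $\widetilde Q^T\mathcal H(\widehat E_1)\cdots\mathcal H(\widehat E_j)\widetilde Q$, and return the output of RE.

**Lemma 3.** *Fix $B,B'$ satisfying (2). With probability at least $0.99$, for all $\beta\ge16\eta$, the matrix $\widehat G_\beta$ is invertible and $\|\beta\widehat G_\beta^{-1}-\beta G_\beta^{-1}\|\le\epsilon\eta$.*

Combining Lemmas 2 and 3, we obtain a guarantee that needs no promise on the input.

**Theorem 2.** *With probability at least $9/10$, simultaneously for all $k<r$, RCOD satisfies*
$$\mathrm{err}(\bar U,\bar V)\le\max\Big\{\sigma_{k+1},\frac{64\Gamma}{r}\Big\}+\frac{12\epsilon\Gamma}{r}.$$

### Space and Runtime Analysis

Assume $\Gamma\le R\sigma_{k+1}$. This implies $R\ge k+1$, because $\Gamma\ge\|A\|_*$. We choose
$$r=\lceil64R\rceil,\qquad\ell=\Big\lceil\max\Big\{r,\frac{r^{3/2}}{\epsilon\sqrt m}\Big\}\Big\rceil.$$
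If $\ell>\min(m_x,m_y)$, we store $A$ and compute its SVD. This takes $O(\min\{m^2,m\ell\})$ words and $O(n+N\ell+m\ell^2)$ time. Otherwise, Theorem 2 gives (1), and the costs are as follows.

- The two runs of SCOD, the embeddings and the embedded factors take $O(m\ell)$ words, because $t\le2m$.
- The counters take $O(JT)=\widetilde O(m\ell)$ words, because $r^3/(\ell\epsilon^2)\le m\ell$.
- Outside SCOD, the pass takes $O(N)+\widetilde O(n(rt+T))=O(N)+\widetilde O(nr^2/\epsilon^2)$ time.
- Lines 5 to 7 take $\widetilde O(m\ell^2+T\ell)=\widetilde O(m\ell^2)$ time, including the $O(\log(r/\epsilon))$ bisection steps.

Since $\ell=O(R/\epsilon)$ for $R\le m$, we have proved the following theorem.

**Theorem 3.** *Let $R\le m$. Under the promise $\Gamma\le R\sigma_{k+1}$, (1) can be achieved in one pass, with probability at least $9/10$, using*
$$\widetilde O\big(\min\{m^2,\ mR+R^{3/2}\sqrt m/\epsilon\}\big)$$
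*words and $\widetilde O(N\ell+(n+m)R^2/\epsilon^2)$ expected time.*

By comparison, the runtime bound of SCOD for (1) is $\widetilde O(NR/\epsilon+(n+m)R^2/\epsilon^2)$. Moreover, $JT=\widetilde O(R^2/\epsilon^2)$. Hence our space is $O(mR)$, with no logarithmic factor, once $\epsilon$ exceeds $\sqrt{R/m}$ by a suitable polylogarithmic factor.

### Lower Bound

In the next theorem, the algorithm may use free randomness and arbitrary measurable computations. Only the bits kept between consecutive columns are counted.

**Theorem 4.** *There are absolute constants $c,C_0>0$ such that the following holds for $m_x=m_y=m$, $k\ge1$ and $C_0k\le R\le m$. Any one-pass algorithm that achieves (1) with probability at least $2/3$ on every input with $\Gamma\le R\sigma_{k+1}$ needs at least*
$$c\min\{m^2,\ mR+R^{3/2}\sqrt m/\epsilon\}$$
*bits.*

The proof uses only the one-sided error $\|(I-\bar U\bar U^T)A\|$. Therefore, it also applies to algorithms that output an arbitrary rank-$k$ approximation of $A$.

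### Discussions

First, a sharper analysis of COD cannot give Theorem 3. Let $k=1$, $\epsilon\le1/3$, and let $4\le\ell<m$ be even. Take $X=Y$ with orthogonal columns of squared lengths $1+2\epsilon$, then $3\epsilon$ repeated $\ell-1$ times, and finally $1$. The only shrinkage reduces the first value to $1-\epsilon$, so COD selects the last direction. Its projection error is $1+2\epsilon$, although $\sigma_2=1$ and $\Gamma\le2+3\epsilon\ell$. Thus COD fails whenever $\ell\le(R-2)/(3\epsilon)$.

Second, our improvement also applies to the refined bound of Luo et al. (2021). Let $\Gamma_k=\Gamma-\sum_{i\le k}\sigma_i$. The proof of their Theorem 1 bounds the total shrinkage $\Delta_\ell$ of COD with $\ell$ columns by $\Gamma_k/(\ell/2-k)$. Each shrinkage removes a matrix of rank at most $\ell$, so the residual has spectral norm at most $\Delta_\ell$ and Frobenius norm at most $\sqrt\ell\Delta_\ell$. If we replace SCOD by COD with even sizes $\ell\ge r\ge4k$, then (2) holds with the observable value $\eta=\max\{\Delta_r,\ell\Delta_\ell/r\}\le4\Gamma_k/r$. Our space bound then holds for any given $R\ge k+\Gamma_k/\sigma_{k+1}$.

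Third, several ingredients come from earlier work.

- Lemma 2 builds on Sou and Rantzer (2012). Their theorem implies that the best rank-$k$ spectral approximation with columns in the span of $W$ has error $\max\{\sigma_{k+1},\|(I-WW^T)A\|\}$. Kacham and Woodruff (2021) made this algorithmic with repeated access to $A$. Our lemma treats two orthogonal projections and an inexact Schur complement.
- The counters follow compressed matrix multiplication (Pagh 2013), tensor Hadamard sketches (Ahle et al. 2020) and entry sampling (Achlioptas and McSherry 2007). Reducing variance with a low-rank approximation is familiar from Hutch++ (Meyer et al. 2021).
- Planted Gaussian spikes were used against linear sketches by Li and Woodruff (2016). Our bit lower bound also uses the Fisher information approach of Barnes, Han, and Özgür (2020), and its link to the log-Sobolev inequality (Aras et al. 2019).

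Other one-pass low-rank methods include those of Wu et al. (2016), Tropp et al. (2017), and Chang and Yang (2026). To our knowledge, their guarantees imply neither Theorem 3 nor Theorem 4.

## Conclusions

In this paper, we determine the one-pass space needed for a $(1+\epsilon)$-optimal projection of a matrix product, up to polylogarithmic factors and the word length. Accuracy is essentially free down to $\epsilon\approx\sqrt{R/m}$. Below that level, the space grows linearly in $1/\epsilon$ until it reaches $m^2$ at $\epsilon\approx(R/m)^{3/2}$. We have not optimized the constants or evaluated RCOD experimentally. Our hard instances use cancellation between columns, so the special case $X=Y$ is not settled by our lower bound.

## References

- Achlioptas, D.; and McSherry, F. 2007. Fast computation of low-rank matrix approximations. *JACM*.
- Ahle, T. D.; et al. 2020. Oblivious sketching of high-degree polynomial kernels. *SODA*.
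- Aras, E.; Lee, K.-Y.; Pananjady, A.; and Courtade, T. A. 2019. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.
- Barnes, L. P.; Han, Y.; and Özgür, A. 2020. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Chang, C.; and Yang, Y. 2026. Improving sketching algorithms for low-rank matrix approximation via sketch-power iterations. arXiv:2603.26298.
- Cohen, M. B.; Nelson, J.; and Woodruff, D. P. 2016. Optimal approximate matrix product in terms of stable rank. *ICALP*; arXiv:1507.02268.
- Davidson, K. R.; and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Gross, L. 1975. Logarithmic Sobolev inequalities. *Amer. J. Math.*
- Kacham, P.; and Woodruff, D. P. 2021. Reduced-rank regression with operator norm error. *COLT*.
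- Li, Y.; and Woodruff, D. P. 2016. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *RANDOM*.
- Liberty, E. 2013. Simple and deterministic matrix sketching. *KDD*.
- Luo, L.; Chen, C.; Xie, G.; and Ye, H. 2021. Revisiting co-occurring directions: Sharper analysis and efficient algorithm for sparse matrices. *AAAI*.
- Meyer, R. A.; Musco, C.; Musco, C.; and Woodruff, D. P. 2021. Hutch++: Optimal stochastic trace estimation. *SOSA*.
- Mroueh, Y.; Marcheret, E.; and Goel, V. 2017. Co-occurring directions sketching for approximate matrix multiply. *AISTATS*.
- Pagh, R. 2013. Compressed matrix multiplication. *ACM Trans. Comput. Theory*.
- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Sou, K. C.; and Rantzer, A. 2012. On generalized matrix approximation problem in the spectral norm. *Linear Algebra Appl.*
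- Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Tropp, J. A.; Yurtsever, A.; Udell, M.; and Cevher, V. 2017. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.*
- Wan, Y.; and Zhang, L. 2021. Approximate multiplication of sparse matrices with limited space. *AAAI*; arXiv:2009.03527.
- Wu, S.; Bhojanapalli, S.; Sanghavi, S.; and Dimakis, A. G. 2016. Single pass PCA of matrix products. *NIPS*.

## Theoretical Analysis

### Proof of Theorem 2

The embeddings and lists are independent of the two runs of SCOD. Hence (2) and the conclusion of Lemma 3 hold together with probability at least $0.97$. On this event, (5) satisfies the assumptions of Lemma 2 with $\tau=\epsilon\eta$, for all $\beta\ge16\eta$ and $k<r$.

Since $\Gamma\ge\sigma_{k+1}$, part (i) shows that the initial $\beta_+$ passes the test in RE. Every later $\beta_+$ passes by construction. Part (i) also shows that $\beta_-\le\max\{16\eta,\sigma_{k+1}\}$ throughout. At termination, part (ii) gives
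$$\mathrm{err}(\bar U,\bar V)\le\beta_++2\epsilon\eta\le\max\{16\eta,\sigma_{k+1}\}+3\epsilon\eta.$$
Substituting $\eta=4\Gamma/r$ completes the proof.

### Proof of Lemma 2

Let $D=\beta I-\mathcal H(E)$. Its eigenvalues lie in $[\beta-\eta,\beta+\eta]$, and so do those of $(Q^TD^{-1}Q)^{-1}=\beta G_\beta^{-1}$.

For any symmetric $K$, write $D-QKQ^T$ in an orthonormal basis $[Q,Q_\perp]$. The block $Q_\perp^TDQ_\perp$ is positive definite, and its Schur complement is $\beta G_\beta^{-1}-K$. Therefore, with $n_-$ counting negative eigenvalues,
$$n_-(D-QKQ^T)=n_-(\beta G_\beta^{-1}-K).\tag{6}$$

Let $A_{11}=W^TAZ$. Since $\|\widehat S+\mathcal H(C)-\beta I\|\le3\eta$ and $\|A_{11}-C\|\le\eta$, we have
$$\|P_i-\beta I\|\le3\eta,\qquad\|F-A_{11}\|\le4\eta.\tag{7}$$
In particular, $P_1,P_2\succeq13\eta I$.

For (i), take $K=\mathcal H(C)$ in (6). This gives $n_-(\widehat S)\le n_-(S_\beta)=n_-(\beta I-\mathcal H(A))\le k$. Because $\widehat S$ is congruent to $I-\mathcal H(\bar F)$, at most $k$ singular values of $\bar F$ exceed $1$.

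For (ii), split the SVD as $\bar F=\bar F_k+\bar F_\perp$, where $\|\bar F_\perp\|\le1$, $U_0^T\bar F_\perp=0$ and $\bar F_\perp V_0=0$. Let $F_\perp=P_1^{1/2}\bar F_\perp P_2^{1/2}$. Let $\Pi_1,\Pi_2$ be the orthogonal projectors onto the spans of $P_1^{1/2}U_0$ and $P_2^{1/2}V_0$. With $C_*=\Pi_1A_{11}\Pi_2$, we have
$$\bar U\bar U^TA\bar V\bar V^T=WC_*Z^T.$$

Since $F-F_\perp=\Pi_1(F-F_\perp)\Pi_2$, we can write
$$F-C_*=F_\perp+F_0,\qquad F_0=\Pi_1(F-A_{11}-F_\perp)\Pi_2.$$
The relation $U_0^T\bar F_\perp=0$ implies $\Pi_1P_1^{-1}F_\perp=0$. Hence, by (7),
$$\|\Pi_1F_\perp\|=\|\Pi_1(I-\beta P_1^{-1})F_\perp\|\le\frac{3\eta}{\beta-3\eta}(\beta+3\eta)\le5\eta.$$
It follows that $\|F_0\|\le9\eta$, so $\bar F_0=P_1^{-1/2}F_0P_2^{-1/2}$ has norm at most $9/13$.

The column and row spaces of $\bar F_0$ lie in the spans of $U_0$ and $V_0$, which are orthogonal to those of $\bar F_\perp$. Therefore,
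$$\|P_1^{-1/2}(F-C_*)P_2^{-1/2}\|=\max\{\|\bar F_\perp\|,\|\bar F_0\|\}\le1.$$
This means $\widehat S+\mathcal H(C_*)\succeq0$, and so $S_\beta+2\tau I+\mathcal H(C_*)\succeq0$. Applying (6) with $K=\mathcal H(C-C_*)-2\tau I$, we obtain
$$\beta I+2\tau QQ^T-\mathcal H(A-WC_*Z^T)\succeq0,$$
which proves (ii).

### Proof of Lemma 3

By scaling, assume $\eta=1$. Define
$$E_1=\Phi_XE,\quad\widetilde E=E_1\Phi_Y^T,\quad\widetilde E'=\Phi_X(A-B')\Phi_Y^T,\quad\widetilde M_j=\widetilde Q^T\mathcal H(\widetilde E)^j\widetilde Q.$$
We apply Lemma 1 seven times:

- part (a) to $[W,E]$ with $\Phi_X$ and, conditionally on $\Phi_X$, to $[Z,E_1^T]$ with $\Phi_Y$;
- part (b) to $W$, $Z$ and $E$;
- part (c) to $E$ and $A-B'$.

The second use of (a) is valid because the other events give $\|E_1\|^2\le1+\xi$ and $\|E_1\|_F^2\le\lambda r$. All seven events hold with probability at least $0.993$, and we fix such embeddings. Then $\|\widetilde Q\|,\|\widetilde E\|\le3/2$. Every row of $\widetilde Q$ and of $\mathcal H(\widetilde E)$ has norm at most $\lambda\sqrt{r/t}$. Moreover, $|\widetilde E'_{ab}|\le\phi/t$, where $\phi=\lambda r/\sqrt\ell$.

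**Embedding error.** For $j=2i$, the matrix $M_j$ is block diagonal with blocks $W^T(EE^T)^iW$ and $Z^T(E^TE)^iZ$. For $j=2i+1$, it equals $\mathcal H(W^T(EE^T)^iEZ)$.

Each block is a product of at most $j+1$ factors among $W^TE$, $E^TE$, $Z$ and their transposes. Replacing $(W,E)$ by $(\Phi_XW,E_1)$ changes each factor by at most $\xi$. The resulting blocks can be regrouped into at most $j+1$ factors among $E_1Z$, $E_1E_1^T$, $\Phi_XW$ and their transposes. Replacing $(Z,E_1)$ by $(\Phi_YZ,\widetilde E)$ again changes each factor by at most $\xi$. All factors have norm at most $2$, so
$$\|\widetilde M_j-M_j\|\le2(j+1)2^j\xi.\tag{8}$$

**Sampling error.** The matrices $N_i=\widehat E_i-\widetilde E$ are independent and centered. We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6) in the following form. Let $O_h$ be independent centered $d_1\times d_2$ matrices with $\|O_h\|\le L_0$, and suppose that $\sum\mathbb EO_hO_h^T$ and $\sum\mathbb EO_h^TO_h$ have norm at most $v$. Then
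$$\Big\|\sum O_h\Big\|\le\sqrt{2v\Lambda}+\tfrac23L_0\Lambda$$
except with probability $(d_1+d_2)e^{-\Lambda}$. We set
$$\Lambda=\ln(12000\,tJ^2),\qquad T=t+\big\lceil(24\Lambda\lambda\phi)^2(t+r/\xi^2)\big\rceil.\tag{9}$$

Fix $\Theta_1,\Theta_2\in\mathbb R^{t\times p}$ of norm at most $1$, with $p\le2t$. Let $\mu$ be the product of their largest row norms. The matrix $\Theta_1^TN_i\Theta_2$ is a sum of $T$ centered independent copies of
$$O=\frac{t^2}{T}\widetilde E'_{ab}\,\Theta_1^Te_ae_b^T\Theta_2.$$
We have $\|O\|\le t\phi\mu/T$ and
$$T\,\mathbb EOO^T\preceq\frac{\phi^2}{T}\|\Theta_2\|_F^2\,\Theta_1^T\Theta_1\preceq\frac{\phi^2p}{T}I.$$
The same final bound holds for $T\,\mathbb EO^TO$. Thus, except with probability $1/(3000J^2)$,
$$\|\Theta_1^TN_i\Theta_2\|\le2\Lambda\phi\big(\sqrt{p/T}+t\mu/T\big).\tag{10}$$
By (9), the right side is at most $1/2$ when $\Theta_1=\Theta_2=I$. It is at most $\xi/4$ when $p=2r$ and $\mu\le\lambda\sqrt{r/t}$.

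Before symmetrization, $\widehat M_j-\widetilde M_j$ equals $\sum_{i=1}^jL_i^T\mathcal H(N_i)K_{j-i}$, where
$$L_i^T=\widetilde Q^T\mathcal H(\widehat E_1)\cdots\mathcal H(\widehat E_{i-1}),\qquad K_h=\mathcal H(\widetilde E)^h\widetilde Q.$$
Here $\|K_h\|\le2^{h+1}$, and the rows of $K_h$ have norm at most $2^h\lambda\sqrt{r/t}$.

Condition on $\Omega_1,\dots,\Omega_{i-1}$. If the earlier noise matrices have norm at most $1/2$, then $\|L_i\|\le2^i$. Each of the two blocks of $\mathcal H(N_i)$ contributes one term to $L_i^T\mathcal H(N_i)K_{j-i}$. Applying (10) to the corresponding halves of $L_i/2^i$ and $K_{j-i}/2^{j-i+1}$ gives
$$\|L_i^T\mathcal H(N_i)K_{j-i}\|\le2\cdot2^{j+1}\cdot\xi/4=2^j\xi.$$
There are at most $3J^2$ uses of (10), and symmetrization does not increase the error. Together with (8), with overall probability at least $0.99$,
$$\|\widehat M_j-M_j\|\le(3j+2)2^j\xi\le3\cdot4^j\xi\qquad(j\le J).$$

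**Inversion.** For every $\beta\ge16$, it follows that
$$\|\widehat G_\beta-G_\beta\|\le3\xi\sum_{j\ge1}(4/\beta)^j+\sum_{j>J}\beta^{-j}\le18\xi/\beta.$$
Since $G_\beta\succeq\frac{16}{17}I$ and $\xi\le1/40$, both matrices are at least $0.9I$. Therefore, $\beta\|\widehat G_\beta^{-1}-G_\beta^{-1}\|\le18\xi/0.81\le\epsilon$.

### Proof of Lemma 1

Cohen, Nelson, and Woodruff (2016, Theorem 1 and Section 2.1) prove that, for fixed $\Theta$ and any constant failure probability,
$$\|\Theta^T(\Pi^T\Pi-I)\Theta\|\le\xi\big(\|\Theta\|^2+\|\Theta\|_F^2/\rho\big).$$
Here $\Pi$ can be a CountSketch with $O(\rho^2/\xi^2)$ rows, or a subsampled randomized Hadamard transform with $\widetilde O(\rho/\xi^2)$ rows.

We apply these two maps in this order, with $\rho=\lceil\lambda r\rceil$ and with $\xi$ reduced by a constant factor. CountSketch preserves the squared Frobenius norm in expectation, so Markov's inequality controls the input to the second map. This proves (a) with an intermediate dimension $d=\widetilde O(r^2/\xi^2)$, taken to be a power of two, and a final dimension $t_0=\widetilde O(r/\xi^2)$. We may assume $t_0\ge\max\{r,d/r\}$.

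If $t_0\le m$, we use this composition. Otherwise, we pad to a power of two $t\in[m,2m)$ and use the full randomized Hadamard transform, which is an isometry. The fast Hadamard transform gives the stated costs in both cases.

In either case, $\Phi=t^{-1/2}\Sigma D\Pi$. Here $\Sigma$ has entries $\pm1$, $D$ is a diagonal matrix of independent signs, and $\Pi$ is the CountSketch or the padding map. By Markov's inequality, each of $\|\Pi\Theta\|_F^2$ and $\|\Pi\Theta\Pi'^T\|_F^2$ is at most $2000\|\Theta\|_F^2$ with probability at least $0.9995$. For fixed vectors $z_i$ and independent signs $s_i$, we have (Pinelis 1994)
$$\Pr\Big[\big\|\textstyle\sum s_iz_i\big\|^2>x\sum\|z_i\|^2\Big]\le2e^{-x/2}.$$
Taking $x=O(\log2m)$ and a union bound over the $t$ rows proves (b) with $\lambda=2000x$. For (c), we apply this bound first to the rows of $\Phi\Theta\Pi'^T$, and then to each of the $t^2$ entries using the signs of $\Phi'$.

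### Proof of Theorem 4

The notation introduced here is local to this proof and the next. Set $\kappa=120$ and $L=100\kappa$.

Consider the following game. Partition a $d\times q$ array into tiles of size $a\times b$, and choose one tile uniformly at random. Independently draw standard Gaussian $G,H\in\mathbb R^{d\times q}$, $u\in\mathbb R^a$ and $v\in\mathbb R^b$. Let $P$ equal $\kappa uv^T/\sqrt b$ on the chosen tile and zero elsewhere. Alice sees $G+LH$ and sends $s$ bits. Bob sees the message, the tile and $P-LH$, and outputs a unit vector $w\in\mathbb R^a$.

**Lemma 4.** *If $a\ge10^4$ and $s\le dq/L^2$, then $\Pr[|\langle w,u\rangle|>\sqrt a/10]\le1/10$. If $a=b$, the same bound holds with $v$ in place of $u$.*

Let $\rho=\lfloor R/(12L+8)\rfloor$. By choosing $C_0$ large, we can make $\rho$ exceed any given constant. We will choose the dimensions and two numbers $\sigma\ge0$, $\beta>0$ in two different ways. In both, the product is
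$$A=\mathrm{diag}(A_0,\ \beta,\ 3\beta I_{k-1}),\qquad A_0=G+P+\sigma I_{\rm tile},$$
padded with zeros to size $m\times m$. Here $I_{\rm tile}$ is the identity placed on the tile, and it is used only when $a=b$.

Alice contributes $G+LH$, and Bob contributes the remainder of $A$, which he knows. Each streams the SVD of their own matrix, scaling both singular vectors by the square root of the singular value. Then $\Gamma$ is the sum of the two nuclear norms, so
$$\Gamma\le\|G\|_*+2L\|H\|_*+\|P\|_*+a\sigma+3k\beta.\tag{11}$$

Let $A_I$ consist of the $a$ rows of $A_0$ that meet the tile. Call a unit vector $w$ *uninformative* if $|\langle w,u\rangle|\le\sqrt a/10$ and, when $a=b$, also $|\langle w,v\rangle|\le\sqrt a/10$. For each choice of parameters, we will show that the following hold together with probability at least $0.9$:

1. $\sigma_2(A_0)\le\beta$.
2. For every uninformative $w$, some unit $p\perp w$ satisfies $\|p^TA_I\|>(1+\epsilon)\beta$.
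3. $\Gamma\le((6L+4)\rho+2\kappa+3k)\beta\le R\beta$.

**These properties imply $s>dq/L^2$.** Uninformative vectors exist, so property 2 gives $\sigma_1(A_0)>\beta$. With property 1, this gives $\sigma_{k+1}(A)=\beta$. Property 3 is then the promise.

Alice runs the algorithm on her columns and sends its state, and Bob finishes the run. Suppose that the algorithm succeeds. Write a vector $z$ orthogonal to $\bar U$ as $(x,y)$, where $y$ contains the $k-1$ coordinates of the block $3\beta I_{k-1}$. Let $A^-$ be $A$ with those rows removed. Then
$$\|x^TA^-\|^2+9\beta^2\|y\|^2=\|z^TA\|^2\le(1+\epsilon)^2\beta^2(\|x\|^2+\|y\|^2).$$
Since $1+\epsilon<3$, the map $z\mapsto x$ is injective, and $\|x^TA^-\|\le(1+\epsilon)\beta\|x\|$ on its image. This image has dimension $m-k$ in $\mathbb R^{m-k+1}$, and Bob can compute it from $\bar U$.

Its intersection with the coordinate space of the tile's rows contains a hyperplane of $\mathbb R^a$. Bob outputs a unit normal $w$ to such a hyperplane, or an arbitrary unit vector if there is none. By property 2, $w$ is not uninformative when the algorithm succeeds. This happens with probability at least $0.9\cdot\frac23=0.6$. If $s\le dq/L^2$, Lemma 4 allows probability at most $0.2$, a contradiction.

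It remains to choose the parameters. We use the following fact (Davidson and Szarek 2001, Theorem II.13). For $d_1\le d_2$, all singular values of a standard Gaussian $d_1\times d_2$ matrix lie within $2\sqrt{d_1}$ of $\sqrt{d_2}$, except with probability $2e^{-d_1/2}$. We also assume that $\|u\|^2/a$ and $\|v\|^2/b$ lie in $[0.99,1.01]$, and that $|\langle u,v\rangle|\le a/100$ when $a=b$. For large $\rho$, the finitely many events used below hold together with probability at least $0.9$.

**The term $mR$.** Take $d=a=\lfloor m/2\rfloor$, $q=b=\rho$, $\sigma=0$ and $\beta=3\sqrt d$. We have $\|G\|,\|H\|\le\beta$. Property 1 holds because $P$ has rank one, and property 3 follows from (11).

For an uninformative $w$, let $p$ be the normalized projection of $u$ onto $w^\perp$. Then $\langle p,u\rangle^2\ge0.98d$, so
$$\|p^TA_I\|\ge(0.98\kappa-3)\sqrt d>2\beta.$$
This proves property 2, and hence $s=\Omega(mR)$.

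**The term $R^{3/2}\sqrt m/\epsilon$.** Take $a=b=\rho$ and $\sigma=\sqrt\rho/\epsilon$. Let $q\in[m/4,m/2]$ be a multiple of $\rho$, and note that $q\ge4\rho$. If $\sigma<\sqrt q$, then $R^{3/2}\sqrt m/\epsilon=O(mR)$, and the previous bound suffices. Otherwise, set
$$d=\min\{q,\ \rho\lfloor\sigma/\sqrt q\rfloor\},\qquad\beta^2=\sigma^2+q+23\sigma\sqrt\rho.$$
These choices give
$$d\sqrt q\le\rho\sigma,\qquad\rho\le d\le\sqrt{dq}\le\sigma\sqrt\rho,\qquad\sigma\le\beta\le5\sigma.\tag{12}$$

Relabel the coordinates so that the tile is the top-left block, and partition $G$ accordingly. The Gaussian bounds give
$$\|G\|,\|H\|\le\sqrt q+2\sqrt d,\qquad\|G_{11}\|\le3\sqrt\rho,\qquad\|G_{21}\|\le3\sqrt d,$$
and $\sigma_{\min}([G_{11},G_{12}])\ge\sqrt q-2\sqrt\rho$. In particular, $\|G\|_*,\|H\|_*\le3d\sqrt q\le3\rho\beta$, so (11) gives property 3.

For a unit vector $x=(x_1,x_2)$, we have
$$\begin{aligned}\|x^T(G+\sigma I_{\rm tile})\|^2&\le q+8\sqrt{dq}+6\sigma\sqrt\rho+6\sigma\sqrt d\,\|x_2\|+\sigma^2(1-\|x_2\|^2)\\&\le\sigma^2+q+8\sqrt{dq}+6\sigma\sqrt\rho+9d\\&\le\beta^2,\end{aligned}$$
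where the last step uses (12). Since $P$ has rank one, property 1 follows.

For an uninformative $w$, let $u',v'$ be the projections of $u,v$ onto $w^\perp$. Their squared norms are at least $0.98\rho$, and $\langle u',v'\rangle\ge-0.02\rho$. The unit vector $p$ that bisects their angle satisfies
$$\langle p,u\rangle\langle p,v\rangle=\tfrac12\big(\|u'\|\|v'\|+\langle u',v'\rangle\big)\ge0.48\rho.$$
Moreover,
$$\|p^TG_{12}\|^2\ge(\sqrt q-2\sqrt\rho)^2-9\rho\ge q-9\sigma\sqrt\rho.$$
Therefore,
$$\begin{aligned}\|p^TA_I\|^2&\ge\sigma^2+2\sigma\,p^T\big(\kappa uv^T/\sqrt\rho+G_{11}\big)p+\|p^TG_{12}\|^2\\&\ge\sigma^2+q+(0.96\kappa-15)\sigma\sqrt\rho\\&>\sigma^2+q+100\sigma\sqrt\rho.\end{aligned}$$
On the other hand, (12) gives
$$(1+\epsilon)^2\beta^2\le\beta^2+75\epsilon\sigma^2=\sigma^2+q+98\sigma\sqrt\rho.$$
This proves property 2. Hence
$$s=\Omega(dq)=\Omega\big(\min\{m^2,R^{3/2}\sqrt m/\epsilon\}\big).$$
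Taking the larger of the two lower bounds completes the proof.

### Proof of Lemma 4

It suffices to treat each fixed value of the players' random coins. Let $M=M(G+LH)$ be the message, and let $\varphi_L$ be the density of $LH$. The joint density of $(M,LH)$ is
$$f_\mu(h)=\varphi_L(h)\Pr[M(G+h)=\mu].$$
For each message $\mu$ of positive probability, this function is positive and smooth in $h$. Differentiating the Gaussian convolution gives
$$\Xi:=\nabla\ln f_M(LH)=-H/L+\mathbb E[G\mid M,H].$$

If an event has Gaussian probability $\pi$ and $z$ is the conditional mean of $G$ on it, Jensen's inequality gives $e^{\|z\|_F^2}\le e^{\|z\|_F^2/2}/\pi$. Thus $\|z\|_F^2\le2\ln(1/\pi)$. We apply this to each message, conditionally on $H$. Because the message has entropy at most $s\ln2$ and $\mathbb E[G\mid H]=0$, we obtain
$$\mathbb E\|\Xi\|_F^2\le dq/L^2+2s\ln2\le2.4\,dq/L^2.\tag{13}$$

Let $D=P-LH$. Given $u$, $v$ and the tile, the pair $(M,D)$ has density $f_M(P-D)$. Its logarithmic gradient in $u$ is $\kappa\,\Xi_{\rm tile}v/\sqrt b$.

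The Gaussian log-Sobolev inequality (Gross 1975) states that, for smooth $g>0$ and a standard Gaussian argument,
$$\mathbb E[g\ln g]-\mathbb Eg\,\ln\mathbb Eg\le\tfrac12\mathbb E\big[g\,\|\nabla\ln g\|^2\big].$$
We apply it to this density as a function of $u$, integrate over $(M,D)$, and average over $v$ and the tile. This bounds the mutual information by
$$I(u;M,D\mid v,\text{tile})\le\frac{\kappa^2}{2b}\,\mathbb E\|\Xi_{\rm tile}v\|^2.$$

The matrix $\Xi$ is a function of $(G,H)$, so it is independent of $v$ and of the tile. Hence $\mathbb E\|\Xi_{\rm tile}v\|^2=\frac{ab}{dq}\mathbb E\|\Xi\|_F^2$. Since $u$ is also independent of $v$ and the tile, (13) and data processing give
$$I(u;w)\le1.2\,\kappa^2a/L^2=1.2\cdot10^{-4}a.$$

If $u$ and $w$ were independent, the event $|\langle w,u\rangle|>\sqrt a/10$ would have probability at most $2e^{-a/200}$. Applying data processing for relative entropy to this event, its actual probability is at most
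$$\frac{1.2\cdot10^{-4}a+\ln2}{a/200-\ln2}\le\frac1{10}.$$
When $a=b$, exchanging the roles of $u$ and $v$ proves the second claim.
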